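# Rate Optimal Policies for Concave Bandits with Uniform Outcomes of Unknown Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a controller who samples, one outcome at a time, from a continuum of populations indexed by a convex body $K\subset\mathbb R^d$. Population $x$ is uniform over an unknown interval $[a(x),b(x)]$ of length at most one. The populations are related only through their means, which form a concave function of $x$. We show that for every $K$ of dimension $d\ge2$ the minimax regret after $n$ samples has exact order $\ln n\,\ln\ln n$. The iterated logarithm is the price of the unknown support: when the length of the intervals is known, the exact order is $\ln n$. The upper bounds hold at finite horizons, are polynomial in $d$, and are attained by a policy that does not know $n$. With a different estimator, the same policy has regret $O(\sqrt n)$, with no logarithmic factor, for arbitrary outcomes of bounded variance.

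# 1. Introduction and Summary

## 1.1 Main Model

Let $K\subset\mathbb R^d$ be a known convex body, that is, a compact convex set with non-empty interior. Each $x\in K$ labels a population whose outcomes have an unknown law $P_x$, measurable in $x$, with mean $\mu(x)$. The function $\mu:K\to[0,1]$ is concave and continuous. No smoothness or Lipschitz condition is imposed. Write $\mu^*=\max_K\mu$ and $\Delta(x)=\mu^*-\mu(x)$.

At time $t$, a policy $\pi$ selects $\pi(t)\in K$ on the basis of the past, possibly at random, and receives a fresh outcome from $P_{\pi(t)}$. Its regret, and the minimax regret over a family $\mathcal F$ of problems, are
$$R_\pi(n)=\sum_{t=1}^n\mathbf E\,\Delta(\pi(t)),\qquad R^*(n,\mathcal F)=\inf_\pi\sup_{\mathcal F}R_\pi(n).$$

Our main interest is in the first of the following families.

- $\mathcal U$: each $P_x$ is uniform on $[a(x),b(x)]$. The spans $S(x)=b(x)-a(x)\in(0,1]$ are unknown and otherwise arbitrary.
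- $\mathcal U_1$: the same, with the span known to be $S\equiv1$.
- $\mathcal V$: each $P_x$ is an arbitrary law of variance at most $1$.

Throughout, $c$ and $C$ denote positive universal constants, whose values may change from line to line.

## 1.2 Preliminaries - Background

For finitely many unrelated populations, the best asymptotic regret is governed by the lower bounds of Lai and Robbins (1985) and Burnetas and Katehakis (1996). For uniform populations with gaps $\Delta_i$ and spans $S_i$, Cowan and Katehakis (2015) constructed an index policy that meets the bound:
$$\lim_n\frac{R_\pi(n)}{\ln n}=\sum_{i:\Delta_i>0}\frac{\Delta_i}{\ln(1+2\Delta_i/S_i)}.\tag{1}$$
Lee, Chiang and Sugiyama (2024) studied Thompson sampling in the same model.

Our starting point is that each term of (1) stays bounded as $\Delta_i\to0$. For normal populations the corresponding term grows like $1/\Delta_i$, which is why worst-case regret is usually of order $\sqrt n$. One may therefore ask whether logarithmic regret survives for infinitely many uniform populations, with arbitrarily small gaps, under a shape constraint alone. Discretizing $K$ does not answer this, since (1) grows with the number of populations.

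For concave means and subgaussian outcomes, Agarwal et al. (2013) obtained regret $\sqrt n$ times a polynomial in $d$ and $\ln n$. The dependence on $d$ was reduced by Lattimore and György (2021) and Fokkema et al. (2024). Bakhtiari et al. (2026) obtain $d^{3/2}\sqrt n$, up to logarithms, even against an adversary. All bounds known to us for general concave means are of order at least $\sqrt n$, and carry logarithmic factors. Special noise has been exploited for linear means. Lumbreras and Tomamichel (2024) treat noise that vanishes at the optimum. Xu and Li (2026) treat bounded noise with a known tight bound, and list unknown bounds and nonlinear means as directions for future work.

We prove that for every convex body of dimension $d\ge2$,
$$R^*(n,\mathcal U)\asymp\ln n\,\ln\ln n,\qquad R^*(n,\mathcal U_1)\asymp\ln n,\qquad R^*(n,\mathcal V)\asymp\sqrt n .$$
Thus logarithmic regret survives when the span is known, and fails by exactly a factor $\ln\ln n$ when it is not.

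Several tools are borrowed. The iterated logarithm for a single sequential test is due to Farrell (1964), and our disjoint-events argument is of the kind used by Chen and Li (2015). Backtracking as a remedy for noisy answers comes from Feige et al. (1994); Vakili and Zhao (2019) used it for one-dimensional optimization with noisy gradients. Our determinant-doubling step follows the barycentric spanners of Awerbuch and Kleinberg (2008). Proposition 1 is a version of the reduction of Lee, Sidford and Vempala (2018).

There are two new ingredients. The first is a concave function that makes the controller pay Farrell's price at each of order $\ln n$ scales. The second is a refinement step that certifies its own output, so that a constant confidence level suffices at every scale.

# 2. Optimal Policies for Uniform Distributions

## 2.1 The Lower Bounds

**Theorem 1.** *For every convex body of dimension $d\ge2$,*
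$$\liminf_n\frac{R^*(n,\mathcal U)}{\ln n\,\ln\ln n}\ge c\,d,\qquad \liminf_n\frac{R^*(n,\mathcal U_1)}{\ln n}\ge c\,d .$$
*The first bound holds even if it is known that $a(x)\equiv0$.*

We hide the optimum at the end of a path in a binary tree of caps of a parabola. At each level, the wrong side is covered by a penalty whose order of magnitude is unknown. The penalties are repeated at every node of a level, so that those of deeper levels say nothing about earlier turns.

Let $\mathcal P=\{(u,y):y\ge u^2\}$, $r=1/40$ and $\epsilon_k=(r^2/2)^k=3200^{-k}$. For a word $v=(v_0,\dots,v_{k-1})\in\{\pm1\}^k$, put
$$c_v=\sum_{l<k}v_lr^l,\qquad Z_v=\frac{u-c_v}{r^k},\qquad E_v=\frac{y-u^2}{r^{2k}},\qquad \Gamma_v=\mathcal P\cap\{Z_v^2+E_v<400\}.$$
Both $Z_v$ and $Z_v^2+E_v$ are affine in $(u,y)$. Hence, for $s=\pm1$, the following functions are convex:
$$\chi_{v,s}=\big(9-(Z_v+s)^2-E_v\big)_+,\qquad \psi_{v,s}=\big((20+sZ_v)(\tfrac12-sZ_v)-E_v\big)_+ .$$
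Given $\sigma\in\{\pm1\}^m$, let $\sigma|k$ be its prefix of length $k$, and define
$$G_k=y+\sum_{l<k}\frac{\epsilon_l}{2}\chi_{\sigma|l,\sigma_l},\qquad G=G_m,\qquad \Psi_{k,s}=\epsilon_k\sum_{v\in\{\pm1\}^k}\psi_{v,s},\qquad \Psi_k=\Psi_{k,+}+\Psi_{k,-}.$$
The functions $\Psi_{k,s}$ do not depend on $\sigma$, and $G_k$ depends only on $\sigma|k$.

**Lemma 1.** *On $\mathcal P$, the following hold for every $k<m$.*

*(a) $G$ is minimized at $p^*=(c_\sigma,c_\sigma^2)$, and $G\ge G(p^*)+400\epsilon_m$ outside $\Gamma_\sigma$.*

*(b) On $\Gamma_\sigma$ we have $\Psi_{k,\sigma_k}=0$ and $\Psi_k\ge\epsilon_k$.*

*(c) $0\le G-G_k\le5\Psi_k$.*

*(d) As functions of $y$, $G$ is $2$-Lipschitz and $\Psi_{k,s}$ is $2^{-k}$-Lipschitz.*

*Proof.* Write $Z=Z_v$ and $E=E_v\ge0$. We record four facts.

1. We have $\Gamma_{vs}=\mathcal P\cap\{(Z-s)^2+E<1/4\}$. So $\Gamma_{v+}$ and $\Gamma_{v-}$ are disjoint subsets of $\Gamma_v$.
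2. On $\Gamma_{vs}$ we have $1/2<sZ<3/2$. Hence $\psi_{v,s}=0$ there. Also $(Z+s)^2+E<1/4+6$, so $\chi_{v,s}>0$ there.
3. If $\chi_{v,s}>0$, then $|Z|<4$ and $E<9$. One of $\psi_{v,\pm}$ then equals $10+19.5|Z|-Z^2-E\ge1$.
4. If $\psi_{v,s}>0$, then $sZ>-20$ and $Z^2+E<10-19.5sZ<400$. So $\psi_{v,s}$ vanishes outside $\Gamma_v$, and by fact 3 so does $\chi_{v,s}$.

These give (b). The difference $G-G_k$ is at most $\frac92\sum_{l\ge k}\epsilon_l\le5\epsilon_k$, and it vanishes unless $\chi_{\sigma|k,\sigma_k}>0$. Fact 3 then gives (c). Part (d) follows from $\epsilon_k/r^{2k}=2^{-k}$ and the disjointness of the caps of each level.

For (a), use the identity
$$Z^2+E+\tfrac12\big(9-(Z+s)^2-E\big)=\tfrac72+\tfrac{r^2}{2}\big(Z_{vs}^2+E_{vs}\big).$$
By induction and fact 2, $G=\frac72\sum_{l<m}\epsilon_l+\epsilon_m(Z_\sigma^2+E_\sigma)$ on $\Gamma_\sigma$. Convexity along segments from $p^*$ completes the proof. ∎

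*Proof of Theorem 1.* Take $n$ large, and put
$$m=\Big\lfloor\frac{\ln n}{4\ln3200}\Big\rfloor,\qquad \nu=n^{-1/2},\qquad \lambda=4n^{-1/4},\qquad H=\big\{n^{-1/4}(\ln n)^{-i}:\ i=0,\dots,\lfloor\sqrt{\ln n}\rfloor\big\}.$$
Then $\epsilon_m\ge n^{-1/4}$ and $\min H\ge5\nu$. For $\sigma\in\{\pm1\}^m$ and $h_0,\dots,h_{m-1}\in H$, let $F=\nu G+\sum_kh_k\Psi_{k,\sigma_k}$ on $\mathcal P$. Extend $F$ to the plane by
$$F(u,y)=\min_{y'\ge\max(y,u^2)}\big\{F(u,y')+\lambda(y'-y)\big\}.$$
This is a partial minimum of a convex function, so it is convex. By Lemma 1(d), the minimum is attained at $y'=\max(y,u^2)$. From now on, $G$, $G_k$, $\Psi_{k,s}$ and membership in $\Gamma_\sigma$ are evaluated at the point $(u,\max(y,u^2))$. With this convention, on the whole plane,
$$F=\nu G+\sum_{k<m}h_k\Psi_{k,\sigma_k}+\lambda(u^2-y)_+ .\tag{2}$$
Every term of (2) is non-negative and is minimized at $p^*\in[-2,2]^2$.

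After an affine change of variables, we may assume $K\supset[-2,2]^d$. Form $\lfloor d/2\rfloor$ disjoint pairs of coordinates, and let $f$ be the sum of one function of the form (2) for each pair. Draw all the signs $\sigma_k$ and heights $h_k$ independently and uniformly. For large $n$ we have $0\le f\le1/2$ on $K$, whatever the parameters.

Let $P_x$ be uniform on $[0,1-f(x)]$. Then $\mu=(1-f)/2$ is concave, and
$$2\Delta\ \ge\ \sum_{\text{pairs}}\Big[\nu\big(G-G(p^*)\big)+\sum_{k<m}h_k\Psi_{k,\sigma_k}\Big].\tag{3}$$
We may assume that $R_\pi(n)\le(\ln n)^2$ for all parameter values, since otherwise there is nothing to prove. Fix a pair and a level $k$, and define
$$N_s(t)=\sum_{t'\le t}\Psi_{k,s}(\pi(t')),\qquad Y=h_kN_{\sigma_k}(n).$$
By (3), the average regret is at least half the sum of $\mathbf EY$ over all pairs and levels. All $o(1)$ terms below are uniform in the pair, the level, the parameters and the policy.

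*Step 1: $Y$ is often at least a constant.* Fix all parameters except $\sigma_k$, and write $h=h_k$. Let $\mathbf P_s$ be the law of the history when $\sigma_k=s$. Let $T$ be the first $t$ with $h(N_+(t)+N_-(t))\ge1/40$.

By (3) and Lemma 1(a), the expected number of rounds spent outside $\Gamma_\sigma$ is at most $n^{3/4}(\ln n)^2=o(n)$. By Lemma 1(b), each round inside $\Gamma_\sigma$ adds at least $h\epsilon_k\ge n^{-3/4}$ to $h(N_++N_-)$. Hence $\mathbf P_s(T\le n)=1-o(1)$.

Let $\tilde{\mathbf P}$ be the law of the history when $f$ is replaced by
$$\tilde f=f-h\Psi_{k,\sigma_k}-\nu(G-G_k).$$
This function does not depend on $\sigma_k$. By Lemma 1(c), $0\le f-\tilde f\le2h\Psi_k$. So the two outcome laws at $x$ are within $4h\Psi_k(x)$ in total variation. Couple the two runs optimally for as long as their histories agree. The probability that an outcome differs in some round $t<T$ is at most $4/40$. If none does, the selected populations agree through round $\min(T,n)$.

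The events $B_s=\{T\le n,\ hN_s(T)\ge1/80\}$ depend only on these selections, and their union is $\{T\le n\}$. Therefore
$$\mathbf P_+(B_+)+\mathbf P_-(B_-)\ \ge\ \tilde{\mathbf P}(T\le n)-\tfrac2{10}\ \ge\ \tfrac7{10}-o(1).$$
Averaging over the parameters gives
$$\mathbf P(Y\ge1/80)\ge0.35-o(1).\tag{4}$$

*Step 2: $Y$ is rarely of moderate size.* Now fix all parameters except $h_k$, and write $N=N_{\sigma_k}(n)$. Let $\mathbf P^h$ be the law of the history when $h_k=h$, where $h=0$ is also allowed.

Raising $h_k$ from $0$ to $h$ shortens the support at $x$ by $h\Psi_{k,\sigma_k}(x)$, and leaves it of length at least $1/2$. Hence
$$\frac{d\mathbf P^h}{d\mathbf P^0}\le\prod_{t\le n}\big(1+2h\Psi_{k,\sigma_k}(\pi(t))\big)\le e^{2hN}.$$
Put $\Lambda=\frac18\ln\ln n$. The events $A_h=\{1/80\le hN\le\Lambda\}$, $h\in H$, are disjoint, because distinct heights differ by a factor of at least $\ln n>80\Lambda$. Thus
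$$\frac1{|H|}\sum_{h\in H}\mathbf P^h(A_h)\le\frac{e^{2\Lambda}}{|H|}\sum_{h\in H}\mathbf P^0(A_h)\le\frac{(\ln n)^{1/4}}{|H|}=o(1).$$

Together with (4), this gives $\mathbf P(Y>\Lambda)\ge1/3$ for large $n$. The average regret is therefore at least $\lfloor d/2\rfloor m\Lambda/6$, which proves the first claim.

For $\mathcal U_1$, keep the same means and let $P_x$ be uniform on $[\mu(x)-\frac12,\mu(x)+\frac12]$. The total variation distance in Step 1 is now $(f-\tilde f)/2$, so (4) still holds. Then $\mathbf EY\ge1/240$ for large $n$, which proves the second claim. ∎

**Remark.** Step 2 is where the unknown span matters. A uniform law has a bounded likelihood ratio with respect to a uniform law on a larger interval, which is also the source of the denominators in (1). A shift of an interval of known length has no such property.

## 2.2 A Rate Optimal Policy

The policy uses the outcomes only through a test of whether $\mu(x)\ge y$. The test has a tolerance $\delta=2^{1-I}$, with $I\ge1$ an integer, and an error level $\beta\le1/8$. We put $L=\ln(1/\beta)$. The answer *yes* is called correct if $\mu(x)\ge y$. The answer *no* is called correct if $\mu(x)<y+\delta$. Let $\kappa=1$ for $\mathcal U$ and $\mathcal U_1$, and $\kappa=2$ for $\mathcal V$.

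**Test$(x,y)$ for $\mathcal U$ and $\mathcal V$.** Let $\alpha_i=2^{i-I}$ and $\beta_i=\beta/(2(i+1)^2)$.

i) For $i=I,I-1,\dots,0$, use $M_i$ fresh samples of population $x$ to form an estimate $\hat\mu_i$ with $\mathbf P(|\hat\mu_i-\mu(x)|>\alpha_i)\le\beta_i$. If $\hat\mu_i+\alpha_i<y$, stop and answer *no*.

ii) If the test has not stopped, answer *yes* when $\hat\mu_0-\alpha_0\ge y$, and *no* otherwise.

For $\mathcal U$, the estimate is the midrange of $M_i=\lceil\alpha_i^{-1}\ln(1/\beta_i)\rceil$ samples. An error above $\alpha_i$ requires a sample extreme to miss its endpoint by more than $2\alpha_i$. This has probability at most $2e^{-2\alpha_iM_i}\le\beta_i$. For $\mathcal V$, the estimate is the median of $\lceil8\ln(1/\beta_i)\rceil$ averages of $\lceil4\alpha_i^{-2}\rceil$ samples each. The inequalities of Chebyshev and Hoeffding give the required accuracy.

**Test$(x,y)$ for $\mathcal U_1$.** Sample up to $\lceil L/\delta\rceil$ times, and answer *no* as soon as an outcome falls below $y-1/2$. If this never happens, answer *yes* exactly when some outcome was at least $y+1/2$.

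**Lemma 2.** *The test is incorrect with probability at most $\beta$. It answers yes only after at least $\delta^{-\kappa}$ samples. Its expected regret is at most*
$$CL\big[(\mu^*-y)_+\,\delta^{-\kappa}+\Phi(\delta)\big],\qquad\text{where}\quad \Phi(\delta)=\begin{cases}\ln(e+\ln(1/\delta))&\text{for }\mathcal U,\\ 1&\text{for }\mathcal U_1,\\ 1/\delta&\text{for }\mathcal V.\end{cases}$$

*Proof.* The second claim is immediate. Put $g=\min\{1,(y-\mu(x))_+\}$, so that $\Delta(x)\le(\mu^*-y)_++g$. The total number $M$ of samples is always at most $CL\delta^{-\kappa}$. For the regret bound, it therefore suffices to show that $g\,\mathbf EM\le CL\Phi(\delta)$.

For $\mathcal U_1$, an error is possible only if $\mu(x)\ge y+\delta$. It then has probability at most $(1-\delta)^{L/\delta}\le\beta$. Each sample stops the test with probability at least $g$, so $g\,\mathbf EM\le1$.

For the other families, the answer is correct whenever all the estimates are accurate, and $\sum_i\beta_i\le\beta$. If $g\le\delta$, then $gM\le CL\delta^{1-\kappa}\le CL\Phi(\delta)$.

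Otherwise, let $s$ be the largest index with $2\alpha_s<g$, so that $g\le4\alpha_s$. An accurate estimate at any index $i\le s$ stops the test. So an index $i<s$ is reached with probability at most $8^{i-s}$. Since $M_i\le C\alpha_i^{-\kappa}(L+\ln(i+1))$,
$$g\,\mathbf EM\le4\alpha_s\Big(\sum_{i\ge s}M_i+\sum_{i<s}8^{i-s}M_i\Big)\le C\alpha_s^{1-\kappa}\big(L+\ln(s+1)\big).$$
For $\kappa=1$, use $s\le I$. For $\kappa=2$, use $\alpha_s^{-1}=2^{1-s}/\delta$. ∎

A **node** of depth $j$ is a triple $(x_0,W,\tau)$. Here $\tau$ is a real level, $W$ is an invertible matrix with columns $w_1,\dots,w_d$, and the *vertices* $x_0,x_0+w_1,\dots,x_0+w_d$ lie in $K$. Write $\varepsilon=2^{-j}$. Let $\eta$ be the largest power of two not exceeding $10^{-9}(15d(d+1))^{-2}$. All tests at depth $j$ use the tolerance
$$\delta_j=\eta\,2^{-j}/4 .$$

With a node we associate the following convex set in $\mathbb R^{d+1}$, and a reference point:
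$$B=\big\{(z,y):\ \|z\|_\infty\le3,\ \ x_0+Wz\in K,\ \ \tau\le y\le\tau+4\varepsilon,\ \ y\le\mu(x_0+Wz)\big\},$$
$$o=\big(\tfrac1{4d},\dots,\tfrac1{4d},\ \tau+\tfrac\varepsilon4\big).$$
To ask whether $(z,y)\in B$, the controller first checks the three known constraints and answers *no* if one fails. Otherwise she calls Test$(x_0+Wz,y)$.

To *maximize* a linear function $\ell$ over $B$ means to run the procedure of Proposition 1 (Section 4) on these answers. It is run with $D=d+1$ and $\rho=15d$, in the coordinates in which the box $[0,\frac1{2d}]^d\times[\tau,\tau+\frac\varepsilon2]$ becomes $[-1,1]^{d+1}$. The procedure returns either nothing or a point $p$ that received the answer *yes*. It *succeeds* if
$$\ell(p)-\ell(o)\ \ge\ 0.9\,\max_B\big(\ell-\ell(o)\big).\tag{5}$$

**Step at a node.** The step works on a copy of the node. It either rejects the node or produces a child. It rejects whenever a maximization returns nothing.

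i) Call Test$(x_0,\tau+\varepsilon)$, and Test$(x_0+w_i,\tau)$ for each $i$. Reject unless all the answers are *yes*.

ii) Maximize each of the $2d$ functions $\pm z_i$ over $B$. If a returned point has $|z_i|\ge2$ for some $i$, replace $w_i$ by $Wz$ and repeat ii) with the new $B$. Reject if the number of replacements exceeds $d\log_2(96d)$.

iii) Maximize $y$ over $B$, obtaining $(z,y)$. Let $(\bar x,\bar y)$ be whichever of $(x_0+Wz,y)$ and $(x_0,\tau+\varepsilon)$ has the larger last coordinate. Reject if $\bar y>\tau+3\varepsilon$.

iv) Produce the child of depth $j+1$ given by
$$x_0'=\bar x+\frac{x_0-\bar x}{16},\qquad W'=\frac W{16},\qquad \tau'=\bar y-\varepsilon .$$

A step makes at most $Q_0\le Cd^2\ln(2d)$ maximizations, and we run each with failure parameter $\beta'=1/(512Q_0)$. By Proposition 1, a step then makes at most $Q\le Cd^4\ln^4(2d)$ tests. We give each test the error level $\beta=1/(512Q)$. Neither $\beta$ nor $\beta'$ depends on the depth or on the time.

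**Policy Backtracking-Simplex: $\pi_{\mathrm{BS}}$.**

i) Start with a stack holding one node of depth $0$, the root. Its vertices are those of a simplex of largest volume in $K$, and its level is $\tau=-3/2$.

ii) Repeatedly perform a step at the top node. If the step produces a child, push the child. If it rejects, remove the top node, unless that node is the root.

# 3. The Optimality Theorem and Finite Time Bounds

**Theorem 2.** *For every convex body $K\subset\mathbb R^d$, $d\ge1$, and all $n\ge3$, the policy $\pi_{\mathrm{BS}}$, with the test appropriate to the family, satisfies*
$$R_{\pi_{\mathrm{BS}}}(n)\le\begin{cases}C\,d^5\ln n\,\ln\ln n+C\,d^9\ln n&\text{on }\mathcal U,\\ C\,d^9\ln n&\text{on }\mathcal U_1,\\ C\,d^9\sqrt n&\text{on }\mathcal V.\end{cases}$$

Before giving the proof, we deduce that these orders in $n$ cannot be improved.

**Theorem 3.** *For every convex body of dimension $d\ge2$,*
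$$c\,d\ \le\ \liminf_n\frac{R^*(n,\mathcal U)}{\ln n\,\ln\ln n}\ \le\ \limsup_n\frac{R^*(n,\mathcal U)}{\ln n\,\ln\ln n}\ \le\ C\,d^5 .$$
*Moreover, $R^*(n,\mathcal U_1)=\Theta(\ln n)$ and $R^*(n,\mathcal V)=\Theta(\sqrt n)$. In each case $\pi_{\mathrm{BS}}$ attains the optimal order.*

*Proof.* Theorems 1 and 2 give everything except the lower bound for $\mathcal V$, which is standard. Let $\ell$ be an affine function mapping $K$ onto $[-1,1]$. Take normal outcomes of variance $1$ with means $\mu_\pm=\frac12\pm\ell/(4\sqrt n)$. The two laws of the history have Kullback-Leibler divergence at most $1/8$, and hence total variation distance at most $1/4$. The two gaps sum to $1/(2\sqrt n)$ at every point. So the two regrets sum to at least $3\sqrt n/8$. ∎

For the proof of Theorem 2, call a node of depth $j$ **valid** if, with $\varepsilon=2^{-j}$,

- (V1) $\mu\ge\tau+\frac32\varepsilon$ at every vertex;
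- (V2) $\mu^*\le\tau+3\varepsilon$;
- (V3) $\operatorname{vol}\{x\in K:\mu(x)\ge\tau\}\le96^d|\det W|$.

The root is valid. Indeed, (V1) and (V2) hold because $0\le\mu\le1$. Maximality of the simplex gives $K\subset x_0+W[-1,1]^d$, and hence (V3).

Call a step **faulty** if one of its tests is incorrect or one of its maximizations does not succeed. The essential point is that part (b) of the next lemma assumes nothing about the node at which the step is performed.

**Lemma 3.**

*(a) Given the past, a step is faulty with probability at most $1/256$.*

*(b) A child produced by a non-faulty step is valid.*

*(c) A non-faulty step does not reject a valid node.*

*Proof.* (a) Suppose that part i) has been passed and that all answers in this step have so far been correct. Then $\mu(x_0)\ge\tau+\varepsilon$ and $\mu(x_0+w_i)\ge\tau$ for all $i$. This remains true after each replacement.

For $z\in[0,\frac1{2d}]^d$, the point $x_0+Wz$ is a convex combination of the vertices with weight at least $1/2$ on $x_0$. So $\mu(x_0+Wz)\ge\tau+\varepsilon/2$, and $B$ contains the box centered at $o$. In the rescaled coordinates, $B\subset[-15d,15d]^{d+1}$.

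A correct *yes* is given only at points of $B$. At a point of $(1-\eta)B+\eta o$, concavity gives $\mu(x_0+Wz)-y\ge\eta\varepsilon/4=\delta_j$, so the only correct answer is *yes*. Correct answers are therefore sound in the sense of Proposition 1. A union bound shows that the step is faulty with probability at most $Q\beta+Q_0\beta'=1/256$.

(b) When ii) ends, every returned point has $\|z\|_\infty<2$. By (5), every point of $B$ satisfies
$$|z_i|\le\frac{2+1/4}{0.9}+\frac14<3\qquad\text{for all }i.$$
The set $\{\mu\ge\tau\}$ is convex and contains $x_0$. Its intersection with $x_0+W[-3,3]^d$ corresponds to the projection of $B$, and so does not reach the boundary of that parallelepiped. Hence
$$\{\mu\ge\tau\}\subset x_0+W[-3,3]^d.\tag{6}$$

It follows that the maximum of $y$ over $B$ is $y^*=\min(\mu^*,\tau+4\varepsilon)$. Since iii) did not reject, (5) gives
$$y^*-\bar y\le(\bar y-\tau-\varepsilon/4)/9\le\varepsilon/3 .$$
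So $y^*<\tau+4\varepsilon$, and $\mu^*=y^*\le\tau'+\frac43\varepsilon$. This gives (V2) for the child, whose scale is $\varepsilon/2$.

Each vertex of the child is $\frac{15}{16}\bar x$ plus $\frac1{16}$ times a current vertex. Its mean is therefore at least
$$\frac{15\bar y+\tau}{16}\ge\bar y-\frac3{16}\varepsilon\ge\tau'+\frac34\varepsilon,$$
which is (V1). Finally, $\tau'\ge\tau$, so (6) gives $\operatorname{vol}\{\mu\ge\tau'\}\le6^d|\det W|=96^d|\det W'|$, which is (V3).

(c) Part i) is passed by (V1), since $\delta_j\le\varepsilon/2$. Each replacement in ii) at least doubles $|\det W|$. The current simplex has volume $|\det W|/d!$ and stays inside $\{\mu\ge\tau\}$. By (V3), there are at most $\log_2(96^dd!)\le d\log_2(96d)$ replacements. In iii), $\bar y\le\mu^*\le\tau+3\varepsilon$ by (V2). ∎

*Proof of Theorem 2.* Let the policy run forever. Charge each step to the deepest valid node on the stack when that step begins. Nodes pushed at different times are regarded as distinct.

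*The cost of one step.* Suppose a step at depth $v+w$ is charged to a node of depth $v$. Whatever the answers of the tests, a child's level is at least its parent's, and every test in a step has $y\ge\tau$. By (V2), every test in this step thus has
$$\mu^*-y\le3\cdot2^{-v}=12\,\delta_v/\eta .$$
Also $\delta_{v+w}=2^{-w}\delta_v$ and $\Phi(\delta_{v+w})\le2^w\Phi(\delta_v)$. By Lemma 2, the conditional expected regret of the step is at most $4^w\gamma_v$, where
$$\gamma_v=CQL\big[\eta^{-1}\delta_v^{1-\kappa}+\Phi(\delta_v)\big]\le C\big[d^9\delta_v^{1-\kappa}+d^5\Phi(\delta_v)\big].\tag{7}$$

*The total charge to one valid node.* Start at the moment a valid node is pushed, or at time zero for the root. Suppose that after $\ell$ further steps it is still on the stack and is the deepest valid node. We claim that at least $\ell/2$ of these steps were faulty. By Lemma 3(b) and (c):

- If a node was both pushed and removed during these steps, one of those two steps was faulty. This is the push if the node is invalid, and the removal if it is valid.
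- If a node was pushed and is still present, it is invalid, so its push was faulty.
- Any rejection of the root was faulty.

These cases account for all $\ell$ steps, which proves the claim.

By Lemma 3(a), the conditional probability that at least half of $\ell$ consecutive steps are faulty is at most $2^\ell\,256^{-\ell/2}=8^{-\ell}$. After $\ell$ steps we also have $w\le\ell$. So the expected total charge to a valid node of depth $v$ is at most
$$\sum_{\ell\ge0}8^{-\ell}4^\ell\gamma_v=2\gamma_v .$$

*The number of valid nodes of each depth.* Suppose a valid node is removed by the $\ell$-th step after its push. That step is faulty, and the claim applies to the preceding $\ell-1$ steps. So at least $\ell/2$ of the $\ell$ steps are faulty. The probability that the node is ever removed is therefore at most $\sum_{\ell\ge1}8^{-\ell}=1/7$. Another node of the same depth can be pushed only after this removal. Hence the expected number of valid nodes of any given depth is at most $7/6$.

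*Summation.* If $n<\delta_0^{-\kappa}$, the trivial bound $R_{\pi_{\mathrm{BS}}}(n)\le n$ suffices, since $\delta_0^{-1}\le Cd^4$. Otherwise, let $J$ be the largest $j$ with $\delta_{j-1}^{-\kappa}\le n$. Then $J\le\log_2n$ and $\delta_J^{-1}\le2n^{1/\kappa}$.

A child of depth $j$ is produced only after a *yes* at depth $j-1$, which takes at least $\delta_{j-1}^{-\kappa}$ samples. So every step begun by time $n$ has depth at most $J$. It follows that
$$R_{\pi_{\mathrm{BS}}}(n)\le\frac73\sum_{v=0}^J\gamma_v .$$
For $\mathcal U$ we have $\Phi(\delta_v)\le C\ln\ln n$ for all $v\le J$. For $\mathcal U_1$ we have $\Phi=1$. For $\mathcal V$ we have $\sum_{v\le J}\delta_v^{-1}\le4\sqrt n$. Substituting these in (7) completes the proof. ∎

**Remark.** Two questions remain open here. The powers of $d$ in the upper and lower bounds do not match, and on $\mathcal V$ our power is much larger than in the best bounds that allow factors of $\ln n$. Also, the construction of Theorem 1 needs two dimensions, so we do not determine whether the factor $\ln\ln n$ is necessary when $d=1$.

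# 4. Additional Proofs

**Proposition 1.** *Let $D\ge2$, $\rho\ge1$, $0<\eta\le10^{-9}(D\rho)^{-2}$ and $0<\beta'<1/2$. There is a randomized procedure which, given $\theta\in\mathbb R^D\setminus\{0\}$, asks at most*
$$CD^2\ln(2\rho)\,\ln(1/\eta)\,\ln(D\rho/\beta')$$
*yes/no questions about points of $\mathbb R^D$, and returns either nothing or a point answered yes. It has the following property.*

*Let $B$ be closed and convex, with $[-1,1]^D\subset B\subset[-\rho,\rho]^D$. Call an answer sound if it is a yes at a point of $B$, or a no at a point outside $(1-\eta)B$. Then the probability that all answers are sound, and yet no point $p$ with $\langle\theta,p\rangle\ge0.9\max_B\langle\theta,\cdot\rangle$ is returned, is at most $\beta'$.*

*Proof.* We describe the procedure and analyze it when the answers are sound. If unsound answers leave some operation undefined, the procedure returns nothing.

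Let $\varphi(z)=\inf\{t>0:z\in tB\}$. This function is convex and $1$-Lipschitz for $\|\cdot\|_\infty$. If $\varphi(z)\le2$, then bisection on $t\in[0,2]$, asking about $z/t$, determines $\varphi(z)$ to within $3\eta$ with $O(\ln(1/\eta))$ questions.

*Separation.* Suppose that $p\in[-\rho,\rho]^D$ was answered *no*. Bisection of the segment $[0,p]$ finds a point $p_0$ on it that was answered *no* and is within $\eta$ of $B$ in the maximum norm. Thus $1-\eta<\varphi(p_0)\le1+\eta$. Put $h=\sqrt\eta$ and $s=1/200$, and define
$$\Omega(x)=\sum_{i=1}^D\frac{\varphi(x+he_i)+\varphi(x-he_i)-2\varphi(x)}h\ \ge0 .$$

Let $x$ be uniform on $p_0+[-s,s]^D$. As a function of $x_i$, the $i$-th term has the form $q(x_i)-q(x_i-h)$ with $|q|\le1$. Its mean is therefore at most $h/s$, and $\mathbf E\,\Omega(x)\le200Dh$.

Draw $T$ such points independently. Except with probability $2^{-T}$, one of them has $\Omega\le400Dh$. Estimate $\Omega$ at each of them, with error at most $12D\eta/h=12Dh$, and keep the point $x$ with the smallest estimate. Then $\Omega(x)\le424Dh$.

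Let $g_i$ be the estimate of $(\varphi(x+he_i)-\varphi(x-he_i))/(2h)$, and let $\xi$ be a subgradient of $\varphi$ at $x$. Each $\xi_i$ lies between the backward and the forward difference quotient. Hence
$$\|g-\xi\|_1\le\tfrac12\Omega(x)+3Dh\le215Dh\le\frac1{100\rho}.$$

Since $\varphi$ is positively homogeneous, $\langle\xi,x\rangle=\varphi(x)$ and $\langle\xi,z\rangle\le\varphi(z)$ for all $z$. In particular $\|\xi\|_1\le1$. It follows that
$$\langle g,p_0\rangle\ge1-\eta-2s-0.01\ge0.97 .$$
As $p_0\in[0,p]$, also $\langle g,p\rangle\ge0.97$. On the other hand, $\langle g,z\rangle\le0.96$ for $z\in0.95B$. So the half-space $\{z:\langle g,z\rangle\le\langle g,p\rangle\}$ contains $0.95B$.

*Cutting.* Start from the polytope $[-\rho,\rho]^D$. Perform $M=\lceil3D\ln(100\rho)\rceil$ rounds, with $T=\lceil\log_2(M/\beta')\rceil$. In each round, ask about the centroid $p$ of the current polytope.

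- If the answer is *yes*, intersect the polytope with $\{z:\langle\theta,z\rangle\ge\langle\theta,p\rangle\}$.
- If the answer is *no*, intersect it with the separating half-space found above.

Return the centroid with the largest value of $\langle\theta,\cdot\rangle$ among those answered *yes*. The number of questions is as stated, and all the separations work except with probability $M2^{-T}\le\beta'$.

Let $z^*$ maximize $\langle\theta,\cdot\rangle$ over $B$, and let $A=0.94z^*+[-0.01,0.01]^D$. Then $A\subset0.95B$. Since $\langle\theta,z^*\rangle\ge\|\theta\|_1$, we have $\langle\theta,z\rangle\ge0.93\langle\theta,z^*\rangle$ on $A$.

By the theorem of Grünbaum (1960), a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. After $M$ rounds, the polytope therefore has smaller volume than $A$, so some round removed a point of $A$. This was not a separation round. Its centroid was thus answered *yes*, and satisfies $\langle\theta,p\rangle>0.93\langle\theta,z^*\rangle$. ∎
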